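# Exploratory Grasping: Minimax Optimal Regret for Every Landing Distribution and Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Exploratory Grasping, a robot learns which of $K$ grasps to use in each of the $N$ stable poses of an unknown object. Danielczuk et al. proved that running one bandit algorithm per pose (BORGES) has vanishing average regret when toppling is rare. Their theorem gives no rate. We determine the minimax regret, up to universal constants, for every horizon $T$ and every landing distribution $\lambda$, both with and without their toppling assumption. Let $\lambda_1$ be the smallest landing probability, and suppose every pose has a grasp with success probability at least $\epsilon\le 1/2$. Under the toppling assumption, the minimax regret is given by an explicit average over the rarest poses, and is $O(\sqrt{KT\min\{N/\epsilon,1/\lambda_1\}})$. This can be a factor $\sqrt N$ below the best guarantees for general average-reward MDPs. Under arbitrary toppling, the minimax regret is $\Theta(\min\{T,\sqrt{NKT/\max\{\epsilon,\lambda_1\}}\})$. A single version of BORGES, which knows only $K$, attains both rates. It also attains the optimal coefficient of $\log T$ on each fixed object.

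## 1 Introduction

When a general-purpose grasp planner fails on an unfamiliar object, a robot can learn to grasp that object by trial and error. Danielczuk et al. [1] model this process as Exploratory Grasping. A successful grasp lets the robot drop the object into a random stable pose, while a failed grasp leaves the object in place or topples it. Their algorithm, BORGES, runs a separate bandit learner in each pose. Their main result [1, Theorem 5.1] says that its average regret tends to zero, provided that each toppling probability $\delta_{s,s'}$ with $s\ne s'$ is at most $\epsilon\lambda_{s'}$.

This leaves open how many attempts are needed, and what role the toppling assumption plays. The difficulty is that a mistake changes where the robot spends its time. A pose that is seldom reached can occupy most of the run if it is hard to leave.

The contributions here are (1) a regret decomposition that removes the toppling assumption from the main theorem of [1] and makes it quantitative, (2) matching upper and lower bounds on the minimax regret under that assumption, for every landing distribution and horizon, (3) matching bounds under arbitrary toppling, and (4) the exact asymptotic regret on each fixed object. One algorithm attains (2), (3) and (4). The minimax bounds have no logarithmic gaps and no burn-in period.

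## 2 Related Work

Bandit models of grasp selection predate Exploratory Grasping [2]. The closest work is [1]. Besides its asymptotic guarantee for BORGES, it bounds the diameter of the MDP and deduces cumulative regret $\tilde O(\sqrt{NKT/(\epsilon\lambda_1)})$ for a tabular reinforcement learning algorithm. Fu et al. [3] extend BORGES to large grasp sets and evaluate the result empirically. Queueing bandits [4] also retry a task until it succeeds, but measure performance by queue length.

For general average-reward MDPs with $S$ states, $A$ actions and optimal bias span $\mathrm{sp}$, work following [5] has reached regret $\tilde O(\sqrt{\mathrm{sp}\,SAT})$ for large $T$ [6, 7]. The strongest guarantees we know are those of Zamir, Zurek and Chen [8]. They obtain variance-dependent bounds, and regret $\tilde O(\sqrt{\mathrm{sp}\,SAT}+\mathrm{sp}^2S^3A)$ when the span is unknown. They also show that a lower-order term of order $\mathrm{sp}^2SA$ is then unavoidable in general. Section 6 compares these bounds with ours. Optimal logarithmic regret is characterized for bandits [9], ergodic MDPs [10] and communicating MDPs [11, 12]. Our Theorem 5.2 applies the change-of-measure method of that literature to the present model.

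Our bandit subroutine adapts kl-UCB++ [13], which builds on MOSS [14] and KL-UCB [15], and its analysis borrows the peeling argument of [13]. An anytime algorithm with related guarantees appears in [16], and bounds that adapt to the variance of the best arm appear in [17]. We need a bound that holds simultaneously at all times, so we prove one. We also use the total-variance technique from reinforcement learning [18] and the hidden-arm lower bound technique of [19, 5].

## 3 Exploratory Grasping: Problem Statement

We recall the model of [1] (Section 3.1), define two classes of objects (Section 3.2), and state the objective (Section 3.3). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, and $1/0=\infty$.

### 3.1 Exploratory Grasping as an MDP

An instance $\mathcal M=(\lambda,\phi,\delta)$ has $N$ poses with $K\ge2$ grasps each. The landing distribution is ordered so that $0\le\lambda_1\le\dots\le\lambda_N$, and $\delta$ is an $N\times N$ stochastic matrix.

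The first pose is $s_1\sim\lambda$. In round $t$, the robot observes $s_t$, chooses a grasp $a_t$, and receives $R_t\sim\mathrm{Ber}(\phi_{s_t,a_t})$. The next pose is drawn from $\lambda$ if $R_t=1$, and from $\delta_{s_t,\cdot}$ otherwise. We set $R_0=1$ and write
$$p_s=\max_a\phi_{s,a},\qquad q_s=1-p_s,\qquad \Delta_{s,a}=p_s-\phi_{s,a}.$$
For a vector $u$, we write $\lambda u=\sum_s\lambda_su_s$.

### 3.2 Assumptions

For $\epsilon\in[0,1]$, let $\mathfrak M(\lambda,\epsilon)$ be the class of instances with landing distribution $\lambda$ and $p_s\ge\epsilon$ for all $s$. Toppling is unrestricted in this class, and $\epsilon=0$ allows poses that cannot be left. Let $\mathfrak M_{\rm mild}(\lambda,\epsilon)$ be the subclass satisfying the following condition.

**Assumption 3.1 (Mild Toppling).** $\delta_{s,s'}\le\lambda_{s'}$ for all $s\ne s'$.

This is weaker than the condition $\delta_{s,s'}\le\epsilon\lambda_{s'}$ of [1, Assumption 5.1]. Throughout, we put
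$$B=1/\max\{\epsilon,\lambda_1\}.$$

### 3.3 Learning Objective

The cumulative regret of a policy $\pi$, which may be randomized and history dependent, is
$$\mathcal R_T=\max_{\pi'}\mathbb E^{\pi'}\sum_{t=1}^TR_t-\mathbb E^{\pi}\sum_{t=1}^TR_t .$$
Each policy is evaluated on the poses that it visits itself. Thus $\mathcal R_T/T$ is the average regret of [1, Definition 5.1], with the pose weights read as realized visit frequencies.

Let $n_s$ be the number of visits to $s$ in the first $T$ rounds, and define the local regret
$$r_s=\mathbb E\sum_{t\le T}\mathbf 1\{s_t=s\}\Delta_{s,a_t}.$$

## 4 Reinforcement Learning for Exploratory Grasping

We first compute how much a mistake in one pose costs in the full MDP. All proofs are in the supplementary material.

### 4.1 Analyzing the Exploratory Grasping MDP

Let $\pi^*$ be the greedy policy, which always uses a grasp with success probability $p_s$. Let $g_t=\mathbb P^{\pi^*}(R_t=1)$.

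**Lemma 4.1.** *Define $u^0_s=1$ and $u^h_s=g_h+q_s(\delta u^{h-1})_s$. On $\mathfrak M(\lambda,\epsilon)$ we have $0\le u^h_s\le B$, the greedy policy is optimal at every horizon, and every policy satisfies*
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta_{s_t,a_t}\,(\delta u^{T-t})_{s_t}.\tag{1}$$

The toppling assumption of [1] was introduced to exclude policies that fail on purpose in order to reach a better pose. Lemma 4.1 shows that such policies never help in this model.

We also need a stationary form of (1). Suppose that $\min_sp_s>0$, and let $L_s$ be the expected number of attempts that $\pi^*$ needs to succeed from $s$. Define
$$g=1/(\lambda L),\qquad u=gL,\qquad w=\delta u .$$

**Lemma 4.2.** *We have $u_s=g+q_sw_s$ and $\lambda u=1$, and all entries of $u$ and $w$ lie in $[g,B]$. Every policy satisfies*
$$\mathcal R_T=\sum_sw_sr_s+\mathbb E^{\pi^*}u_{s_{T+1}}-\mathbb E^{\pi}u_{s_{T+1}}.\tag{2}$$
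*Moreover, $g$ is the optimal long-run success rate, $-u$ is an optimal bias function, and $gT-\mathbb E^\pi\sum_{t\le T}R_t\le\mathcal R_T+1$.*

By the last inequality, our upper bounds also apply to regret against the long-run optimum, as used in [1, Section 4] and [5–8].

**Theorem 4.1.** *Run BORGES with any bandit algorithm, and let $\rho_s(T)$ be that algorithm's expected regret after $T$ rounds on the ordinary bandit with means $\phi_{s,\cdot}$. On $\mathfrak M(\lambda,\epsilon)$, and from any initial pose,*
$$\mathcal R_T\le B\sum_s\rho_s(T).$$

Hence the conclusion of [1, Theorem 5.1] holds under arbitrary toppling, as soon as either $\epsilon$ or $\lambda_1$ is positive.

## 5 BORGES with a KL Index (BORGES-KL)

Theorem 4.1 charges every pose for all $T$ rounds. To obtain sharp rates we use a specific bandit algorithm. Let $\mathrm{kl}$ denote the Bernoulli relative entropy, let $\log_+=\max\{\log,0\}$, and put $f(x)=\log_+x+3\log(1+\log_+x)$.

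**Definition 5.1 (BORGES-KL).** On the $n$th visit to a pose, use grasp $n$ if $n\le K$. Otherwise, use the first grasp with the largest index. A grasp $a$ that has been tried $j$ times in this pose, with $S_{a,j}$ successes, has index
$$U_{a,j}(n)=\max\Big\{y\in[\tilde\phi_{a,j},1]:\ j\,\mathrm{kl}(\tilde\phi_{a,j},y)\le f\Big(\frac n{Kj}\Big)\Big\},\qquad \tilde\phi_{a,j}=\min\Big\{1,\frac{S_{a,j}+1}j\Big\}.$$

The algorithm does not use $N$, $T$, $\epsilon$, $\lambda$ or $\delta$. The extra success in $\tilde\phi$ protects a very reliable grasp against one unlucky failure.

**Lemma 5.1.** *Run this index rule on a Bernoulli bandit with means $\phi_a$ and best mean $p$. Let $v=p(1-p)$ and $G_n=\sum_{k\le n}(p-\phi_{a_k})$. For every $\alpha>0$,*
$$\mathbb E\sup_{n\ge0}\,(G_n-2\alpha n)\lesssim K(1+v/\alpha).$$
*Also, the expected number of uses of a suboptimal grasp $a$ in $n$ rounds is at most $\log n/\mathrm{kl}(\phi_a,p)+o(\log n)$.*

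Because the supremum is inside the expectation, the lemma applies when the number of visits depends on the outcomes. Under mild toppling, it will show that a pose entered at most $m$ times in expectation has local regret $O(\psi(m))$, where
$$\psi(m)=\begin{cases}Km,&0\le m\le1,\\ K,&1\le m\le K,\\ \sqrt{Km},&m\ge K.\end{cases}$$

**Definition 5.2.** With $\theta=\max\{\epsilon,K/T\}$, let
$$\Psi=\max\Big\{\sum_sx_s\,\psi(\lambda_sT)\ :\ 0\le x_s\le1/\theta,\ \ \sum_s\lambda_sx_s\le1\Big\}.\tag{3}$$

Since $\psi(m)/m$ is nonincreasing, this program is solved by filling the rarest poses first. For $T\ge K$, the quantity $\Psi/T$ is the average of $\psi(\lambda_sT)/(\lambda_sT)$ over the rarest $\theta$-fraction of the landing mass. For $T\ge K/\lambda_1$, $\Psi$ is $\sqrt{KT}$ times the average of $\lambda_s^{-1/2}$ over that fraction.

**Theorem 5.1 (Minimax Regret).** *For all $N,T\ge1$, $K\ge2$, $\epsilon\in[0,1/2]$, and every landing distribution $\lambda$,*
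$$\text{(a)}\qquad\inf_\pi\ \sup_{\mathfrak M_{\rm mild}(\lambda,\epsilon)}\mathcal R_T\ \asymp\ \min\{T,\Psi\},$$
$$\text{(b)}\qquad\inf_\pi\ \sup_{\mathfrak M(\lambda,\epsilon)}\mathcal R_T\ \asymp\ \min\Big\{T,\sqrt{\frac{NKT}{\max\{\epsilon,\lambda_1\}}}\Big\}.$$
*The infimum includes policies that know $\lambda$, $\epsilon$ and $T$. BORGES-KL satisfies both upper bounds, for all $\epsilon\in[0,1]$. The lower bound in (a) uses only objects that never topple, so (a) is also the minimax rate under [1, Assumption 5.1].*

**Corollary 5.1.** *Under Assumption 3.1, BORGES-KL satisfies, for every $T$,*
$$\mathcal R_T\lesssim\sqrt{KT\min\{N/\epsilon,\ 1/\lambda_1\}}.$$

The best rate in [1] contains the product of $N/\epsilon$ and $1/\lambda_1$. Corollary 5.1 replaces this product by a minimum.

The same algorithm is asymptotically optimal on each object. Fix $\lambda$ and $\delta$. Call a horizon-independent policy *consistent* if $\mathcal R_T=O(T^\gamma)$ for every $\gamma>0$ and every $\phi$ with $\min_sp_s>0$.

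**Theorem 5.2 (Instance Optimality).** *Suppose that $\lambda_1>0$ and $\min_sp_s>0$, with $\delta$ arbitrary. BORGES-KL satisfies*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\log T}=\sum_sw_s\sum_{a:\Delta_{s,a}>0}\frac{\Delta_{s,a}}{\mathrm{kl}(\phi_{s,a},p_s)},$$
*where terms with $p_s=1$ are zero. For every consistent policy, $\liminf\mathcal R_T/\log T$ is at least this value.*

## 6 Examples

Lemma 4.2 bounds the bias span by $B$, so the general results [6–8] give $\tilde O(\sqrt{NKBT})$ for large $T$. Theorem 5.1(b) removes their logarithmic factors and lower-order terms, and shows that this rate is sharp for every $\lambda$. Under mild toppling the improvement is polynomial. The table lists rates for large $T$, omitting logarithmic factors from the earlier bounds.

| Objects with mild toppling | Diameter bound [1] | Span bounds [6–8] | Theorem 5.1(a) |
|---|---|---|---|
| $\lambda$ uniform, $\epsilon=1/N$ | $N^{3/2}\sqrt{KT}$ | $N\sqrt{KT}$ | $\sqrt{NKT}$ |
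| $\lambda_s\propto2^s$, $\epsilon=1/2$ | $\sqrt{N2^NKT}$ | $\sqrt{NKT}$ | $\sqrt{KT}$ |

The gap in the first row does not come from a loose estimate of the span. Take $\delta=I$, $p_1=1/N$, and $p_s=1/2$ for $s>1$. Then $g\ge1/3$ and the span is $g(N-2)$. The greedy policy spends a constant fraction of its time in pose 1, where the one-step variance of the bias is of order $N$. The variance-dependent bound of [8] is therefore also of order $N\sqrt{KT}$ on this object.

Theorem 5.1(a) also shows how a single rare pose affects learning. For $N=2$, $\epsilon=0$ and $T\ge K$, the minimax regret has order

- $\sqrt{KT}+\lambda_1T^2$ for $T\le1/\lambda_1$;
- $T$ for $1/\lambda_1\le T\le K/\lambda_1$;
- $\sqrt{KT/\lambda_1}$ for $T\ge K/\lambda_1$.

For small $\lambda_1$, the minimax average regret thus falls, returns to a constant, and then falls again.

## 7 Future Work

Our guarantees are in expectation, their constants are not optimized, and we have not tested BORGES-KL on a robot. Sharp rates remain open for $\epsilon$ close to one and for toppling constraints between the two classes studied here. It would also be useful to let toppling depend on the attempted grasp, in which case the greedy policy need not be optimal.

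# Supplementary Material

## A Proofs

We use the inequalities of Chernoff, Azuma–Hoeffding and Ville, and the chain rule for relative entropy (see, e.g., [20]). We also use the standard bounds
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\qquad \int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(P,Q),\qquad P(\mathcal E)+Q(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.\tag{4}$$

### A.1 Proof of Lemma 4.1

Let $V^h_s$ be the expected reward of $\pi^*$ over $h$ rounds from $s$, and put $\tilde u^h_s=1+\lambda V^h-V^h_s$. Using grasp $a$ once and then following $\pi^*$ has value
$$\phi_{s,a}(1+\lambda V^{h-1})+(1-\phi_{s,a})(\delta V^{h-1})_s=1+\lambda V^{h-1}-(1-\phi_{s,a})(\delta\tilde u^{h-1})_s.\tag{5}$$
For the greedy grasp, this equals $V^h_s$. Since $\lambda V^h-\lambda V^{h-1}=g_h$, we obtain $\tilde u^h_s=g_h+q_s(\delta\tilde u^{h-1})_s$. Thus $\tilde u^h=u^h\ge0$.

The definition of $\tilde u^h$ gives $\lambda u^h=1$, so $u^h_s\le1/\lambda_1$. The recursion gives $u^h_s\le1/\epsilon$ by induction.

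By (5), grasp $a$ loses $\Delta_{s,a}(\delta u^{h-1})_s$ relative to $V^h_s$. Telescoping along the trajectory gives
$$\mathbb EV^T_{s_1}-\mathbb E\sum_{t\le T}R_t=\mathbb E\sum_{t\le T}\Delta_{s_t,a_t}(\delta u^{T-t})_{s_t}\ge0 .$$
This proves the optimality of $\pi^*$ and (1). The last display holds, with the same vectors $u^h$, for any law of $s_1$. ∎

### A.2 Proof of Lemma 4.2

We have $L_s=1+q_s(\delta L)_s$ and $1\le L_s\le1/\epsilon$. Hence $g\le1$, $u_s=g+q_sw_s$, $\lambda u=1$ and $g\le u_s\le B$. The entries of $w$ are averages of those of $u$. Next,
$$\mathbb E[R_t-u_{s_{t+1}}\mid s_t=s,a_t=a]=-(1-\phi_{s,a})w_s=g-u_s-\Delta_{s,a}w_s .$$
Maximizing over $a$ shows that $(g,-u)$ solves the average-reward optimality equation. Summing over $t$ gives
$$\mathbb E\sum_{t\le T}R_t=gT-\sum_sw_sr_s+\mathbb Eu_{s_{T+1}}-1 .$$
Applying this identity to $\pi^*$ and $\pi$ gives (2). It also shows that $\pi^*$ earns at least $gT-1$. ∎

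### A.3 Proof of Theorem 4.1

Draw in advance, independently for each pose, a table containing the successive outcomes of each grasp and the internal randomness of that pose's learner. Draw the randomness for landing and toppling independently of these tables.

The grasp used on the $k$th visit to $s$ is then the $k$th action of an ordinary bandit run on the table of $s$. Let $G^s_n$ be the sum of the first $n$ gaps in that run. Since $G^s_n$ is nondecreasing,
$$r_s=\mathbb EG^s_{n_s}\le\mathbb EG^s_T=\rho_s(T).$$
Now apply (1). ∎

### A.4 Proof of Lemma 5.1

Assume $p>0$, since otherwise all gaps vanish. Put $q=1-p$, and fix a best grasp $*$. The identity
$$\mathrm{kl}(z,y)=\int_z^y\frac{t-z}{t(1-t)}\,dt\tag{6}$$
implies, for $z\le y<p$, that
$$\mathrm{kl}(z,p)\ge\mathrm{kl}(z,y)+\mathrm{kl}(y,p),\qquad \mathrm{kl}(y,p)\ge\frac{(p-y)^2}{2p(1-y)}.\tag{7}$$
We also use $t(1-t)\le v+(p-t)$ for $0\le t\le p$.

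**Step 1: Underestimating the best grasp.** For $0<y<p$, let $\tau(y)$ be the number of $n\ge1$ such that $U_{*,j}(n)<y$ for some $j\ge1$. We claim that
$$\mathbb E\tau(y)\le60Kv/(p-y)^2.\tag{8}$$
If $p=1$, then $\tau(y)=0$. Assume $p<1$, and let $d=\mathrm{kl}(y,p)$.

For $0<z\le y$, the process $\Lambda_j=(z/p)^{S_{*,j}}((1-z)/q)^{j-S_{*,j}}$ is a nonnegative martingale with mean one. If $\tilde\phi_{*,j}\le z$, then $S_{*,j}\le jz-1$, and so
$$\Lambda_j\ge e^{j\,\mathrm{kl}(z,p)}\,\frac{p(1-z)}{zq}\ge e^{j\,\mathrm{kl}(z,p)}\,\frac{1-y}q .$$
Ville's inequality and (7) give, for every real $M>0$,
$$\mathbb P(\exists j\ge M:\tilde\phi_{*,j}\le z)\le\frac q{1-y}\,e^{-M(d+\mathrm{kl}(z,y))}.\tag{9}$$

Fix $n$ and $M\in\{1,2,4,\dots\}$. Put $F=f(n/(2KM))$, $J=\lfloor F\rfloor+1$, and $M_i=M(1+i/J)$ for $0\le i\le J$. Consider the event that $U_{*,j}(n)<y$ for some $j\in[M_i,M_{i+1})$. For that $j$,
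$$\tilde\phi_{*,j}<y\quad\text{and}\quad\mathrm{kl}(\tilde\phi_{*,j},y)>F/M_{i+1}.$$
If the event is nonempty, there is therefore a unique $z\in(0,y]$ with $\mathrm{kl}(z,y)=F/M_{i+1}$, and $\tilde\phi_{*,j}\le z$. Apply (9) at $M_i$, use $FM_i/M_{i+1}\ge F-1$, and sum over $i$. This gives
$$\mathbb P\big(\exists j\in[M,2M):U_{*,j}(n)<y\big)\le\frac q{1-y}\,e^{1-Md}(1+F)e^{-F}.$$

The function $(1+f)e^{-f}$ is nonincreasing, and its integral over $(0,\infty)$ is
$$1+\int_0^\infty\frac{1+t+3\log(1+t)}{(1+t)^3}\,dt=\frac{11}4 .$$
So the sum of $(1+F)e^{-F}$ over $n\ge1$ is at most $11KM/2$. Over dyadic $M$, we have $\sum_MMe^{-Md}\le2\sum_{j\ge1}e^{-jd}\le2/d$. Hence $\mathbb E\tau(y)\le30Kq/((1-y)d)$, and (7) gives (8).

**Step 2: A bound valid for all $n$.** Put $\xi(r)=\frac14\alpha^{1/3}r^{2/3}$. The first $K$ rounds cost at most $K$. The first $\alpha$ units of each later gap cost at most $\alpha n$ in total.

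It remains to bound the excess $\Delta-\alpha$ in rounds $k\in(K,n]$ whose grasp $a$ has gap $\Delta>\alpha$. Let $j$ be the number of earlier uses of $a$. Each pair $(a,j)$ occurs at most once. There are three cases.

*Case 1: $U_{a,j}(k)<p-\xi(\Delta)$.* The index of $*$ is then below $p-\xi(r)$ for every $r\in[\alpha,\Delta]$. The total excess in these rounds is at most
$$Z_1=\int_\alpha^{p}\tau(p-\xi(r))\,dr,$$
taken to be zero if $\alpha\ge p$. By (8), $\mathbb EZ_1\le2880Kv/\alpha$.

*Case 2: $\tilde\phi_{a,j}>p-\Delta/2$.* Then $j<4/\Delta$ or $S_{a,j}/j>\phi_a+\Delta/4$. By (6),
$$\mathrm{kl}(\phi_a+\Delta/4,\phi_a)\ge\frac{\Delta^2}{32(v+\Delta)}.$$
By Chernoff's inequality, the expected number of such $j\ge1$ is at most $4/\Delta+32(v+\Delta)/\Delta^2$. Let $Z_2$ be the sum of the gaps over all such pairs $(a,j)$. Then $\mathbb EZ_2\le K(36+32v/\alpha)$.

*Case 3: neither condition holds.* Then $jD\le f(n/(Kj))$, where $D=\mathrm{kl}(p-\Delta/2,\,p-\xi(\Delta))$. Since $\alpha/4\le\xi(\Delta)\le\Delta/4$, (6) gives
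$$D\ge\frac\Delta4\int_{\xi(\Delta)}^{\Delta/4}\frac{dr}{v+r}\ge\frac{\Delta\log(\Delta/\alpha)}{12(1+4v/\alpha)} .$$
If $j\Delta>\alpha n/K$, then $f(n/(Kj))\le4\log(\Delta/\alpha)$, and hence $j\Delta\le48(1+4v/\alpha)$. So each grasp costs at most $\alpha n/K+48(1+4v/\alpha)$ in this case.

Together, the three cases give
$$G_n\le2\alpha n+K+48K(1+4v/\alpha)+Z_1+Z_2 .$$
Neither $Z_1$ nor $Z_2$ depends on $n$, which proves the first assertion.

**Step 3: Asymptotics.** Fix $\phi_a<z<y<p$. Each use of $a$ in rounds $K+1,\dots,n$ satisfies at least one of the following: its index is below $y$, or $\tilde\phi_{a,j}>z$, or $j\le f(n)/\mathrm{kl}(z,y)$. The first two possibilities occur a bounded number of times in expectation, by (8) and Chernoff's inequality. Divide by $\log n$ and let $n\to\infty$. Then let $z\downarrow\phi_a$ and $y\uparrow p$. ∎

### A.5 Proof of Theorem 5.1: Upper Bounds

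At a fixed horizon, $\mathcal R_T$ is continuous in $\phi$, and both classes are closed under increasing $\phi$. We may therefore assume $\min_sp_s>0$. The bound $\mathcal R_T\le T$ always holds.

Use the tables of Section A.3, and let $z_s=\mathbb P(n_s\ge1)$. The table of $s$ is not read before the first visit to $s$, so it is independent of the event $\{n_s\ge1\}$. Moreover,
$$G^s_{n_s}\le2\alpha n_s+\mathbf 1\{n_s\ge1\}\sup_n(G^s_n-2\alpha n).$$
Take expectations, apply Lemma 5.1, and optimize over $\alpha$. This gives
$$r_s\lesssim Kz_s+\sqrt{Kz_s\,p_sq_s\,\mathbb En_s}.\tag{10}$$

**Part (a).** Put $m_s=\lambda_sT$. If $T<K$, then $x_s=T/K$ is feasible in (3), and $\Psi\ge T\sum_s\min\{1,m_s\}\ge T$. So assume $T\ge K$. The all-ones vector is then feasible.

Call round $t$ an *entry* into $s$ if $s_t=s$ and either $R_{t-1}=1$ or $s_{t-1}\ne s$. Under Assumption 3.1 and any policy, each round is an entry into $s$ with conditional probability at most $\lambda_s$. Each success in $s$ ends a stay that began with its own entry. Therefore
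$$z_s\le\min\{1,m_s\},\qquad p_s\mathbb En_s-r_s=\mathbb E[\text{number of successes in }s]\le m_s .$$
Substitute these bounds in (10), and absorb the term $\sqrt{Kz_sr_s}$ by the arithmetic–geometric mean inequality. We obtain
$$r_s\lesssim Kz_s+\sqrt{Kz_sm_s}\lesssim\psi(m_s).$$

Assumption 3.1 also gives $w_s\le u_s+\lambda u=u_s+1$, and
$$\mathbb P^{\pi^*}(s_{T+1}=s)\le\min\{1,\lambda_s(T+1)\}\le\psi(m_s).$$
By (2),
$$\mathcal R_T\lesssim\sum_s(1+u_s)\psi(m_s).\tag{11}$$
If $\epsilon\ge K/T$, then $u$ is feasible in (3), and the bound follows.

Otherwise $\theta=K/T$. Let $\mathcal S_0=\{s:\lambda_s<\theta\}$, and form $\mathcal M'$ by making every grasp in these poses succeed with probability one. In $\mathcal M'$, we have $u'_s=g'\le1$ on $\mathcal S_0$, and $u'_s\le1/\lambda_s\le1/\theta$ elsewhere. Thus $u'$ is feasible, and (11) gives $\mathcal R_T(\mathcal M')\lesssim\Psi$.

Under any policy, the two instances can be coupled until the first visit to $\mathcal S_0$. That visit occurs by round $T$ with probability at most
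$$\zeta=\min\Big\{1,\sum_{s\in\mathcal S_0}\min\{1,m_s\}\Big\}.$$
Hence $\mathcal R_T(\mathcal M)\le\mathcal R_T(\mathcal M')+2T\zeta$.

Finally, evaluate (3) at the feasible vector $x=\mathbf 1_{\mathcal S_0}/\max\{\theta,\lambda(\mathcal S_0)\}$. On $\mathcal S_0$ we have $\psi(m_s)=K\min\{1,m_s\}\ge m_s$. So the value is $T\sum_{s\in\mathcal S_0}\min\{1,m_s\}$ if $\lambda(\mathcal S_0)\le\theta$, and is at least $T$ otherwise. In both cases $T\zeta\le\Psi$.

**Part (b).** Assume $B<\infty$. Every grasp in $s$ fails with probability at least $q_s$, so Jensen's inequality gives
$$\mathbb E[u_{s_{t+1}}^2\mid s_t=s,a_t]\ge q_sw_s^2 .$$
On the other hand, $u_s^2=(g+q_sw_s)^2\le q_s^2w_s^2+2gu_s\le q_s^2w_s^2+2B$. Subtracting and summing over $t$ yields
$$\sum_sp_sq_sw_s^2\,\mathbb En_s\le B^2+2BT .$$
By (2), (10) and Cauchy–Schwarz,
$$\mathcal R_T\lesssim NKB+\sqrt{NK(B^2+2BT)}\lesssim NKB+\sqrt{NKBT}.$$
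If $NKB\le T$, the last term dominates. Otherwise, use $\mathcal R_T\le T$. ∎

### A.6 Proof of Theorem 5.1: Lower Bounds

Fix a policy. We draw an instance at random and bound the regret $\bar{\mathcal R}$ averaged over this draw.

First suppose $T<16K$. Take $\delta=I$. Let one uniformly random grasp, the same in all poses, always succeed, and let the others always fail. The probability of any success in the first $t$ rounds is at most $t/K$. Thus $\bar{\mathcal R}\ge\frac12\min\{T,\lfloor K/2\rfloor\}\gtrsim T$, which proves both lower bounds.

From now on, assume $T\ge16K$, and put $t_0=\lfloor T/4\rfloor$ and $t_1=\lfloor T/2\rfloor$.

**Lemma A.1.** *Suppose that in pose $s$ a uniformly random grasp $A$, independent of the rest of the instance, has success probability $p\in(0,1)$. Suppose the other grasps have success probability $p-\Delta$, where $0<\Delta\le p$. Put $d=\mathrm{kl}(p-\Delta,p)$. Let $n$ count the visits to $s$ by round $t_1$, and let $W$ count those that use a grasp other than $A$.*

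*(i) Let $\mathbb P_0$ be the law obtained by giving every grasp in $s$ success probability $p-\Delta$. Then $\mathbb EW\gtrsim\mathbb E_0\min\{n,K/d\}$.*

*(ii) Let $\nu\ge1$. Suppose that, given the instance and the history through any round, the expected number of later visits to $s$ up to round $t_1$ is at most $\nu$. Then $\mathbb EW\gtrsim\min\{1,K/(d\nu)\}\,\mathbb En$.*

*Proof.* We first show that
$$\mathbb EW\gtrsim\mathbb E_0\min\{n,K/d\}+\mathbb E\min\{n,K/d\}.\tag{12}$$
The time of the first visit to $s$ and the grasp used then are independent of $A$, and have the same law under $\mathbb P$ and $\mathbb P_0$. Hence $\mathbb EW\ge\frac12\mathbb P(n\ge1)$. This proves (12) if $K/d<8$.

Otherwise, let $\ell=\lfloor K/(8d)\rfloor\ge K/(16d)$. Stop after the $\ell$th visit to $s$ or after round $t_1$, whichever is earlier. Let $\bar n=\min\{n,\ell\}$, and let $\bar n_a$ count the uses of $a$ in $s$ until then.

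Let $\mathbb P_a$ be the law given $A=a$. For the stopped history together with the rest of the instance, the chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_a)=d\,\mathbb E_0\bar n_a$. For any function $Y\in[0,\ell]$ of these data, the triangle inequality in $L^2$ and (4) give
$$\big|\sqrt{\mathbb E_0Y}-\sqrt{\mathbb E_aY}\big|\le\sqrt{\ell d\,\mathbb E_0\bar n_a}.$$
So each of $\mathbb E_0Y$ and $\mathbb E_aY$ is at most twice the other plus $2\ell d\,\mathbb E_0\bar n_a$. Taking $Y=\bar n-\bar n_a$ and averaging over $a$ yields
$$\mathbb EW\ge\Big(\frac{1-1/K}2-\frac{\ell d}K\Big)\mathbb E_0\bar n\ge\frac18\mathbb E_0\bar n .$$
Taking $Y=\bar n$ and averaging yields $\mathbb E\bar n\le\frac94\mathbb E_0\bar n$. This proves (12), and with it (i).

For (ii), let $k=\lceil\nu\rceil$ and condition at the $k$th visit. Then
$$\mathbb E(n-k)_+\le\nu\,\mathbb P(n\ge k)\le\mathbb E\min\{n,k\}.$$
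Thus $\mathbb En\le2\,\mathbb E\min\{n,2\nu\}$, and (12) gives (ii). ∎

Below, $W_s$ denotes the variable $W$ for pose $s$.

**Part (a): Construction.** Here $\theta\le1/2$. Let $x$ be the average of a maximizer of (3) and the all-ones vector. Then $x$ is feasible, $x_s\ge1/2$, and $\sum_sx_s\psi(m_s)\ge\Psi/2$, where $m_s=\lambda_sT$. Set $\delta=I$ and
$$p_s=\frac1{1+x_s/32},\qquad \Delta_s=\begin{cases}p_s,&m_s\le8K,\\ p_s\sqrt{K/m_s},&m_s>8K.\end{cases}$$
Independently in each pose, a uniformly random grasp has success probability $p_s$, and the others have $p_s-\Delta_s$. Note that $p_s\ge\theta\ge\epsilon$ and $q_s\ge1/65$.

**Part (a): The cost of a mistake.** Under $\pi^*$, we have $\mathbb P(s_{t+1}=s)\le q_s\mathbb P(s_t=s)+\lambda_s$. By induction, $\mathbb P(s_t=s)\le\lambda_s/p_s$. Therefore $1-g_t\le\sum_s\lambda_sq_s/p_s\le1/32$.

For $h\ge T/2$, the recursion in Lemma 4.1 and the bound $p_s\ge2/T$ give
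$$u^h_s\ge\frac{1-q_s^{h+1}}{2p_s}\ge\frac1{4p_s}\ge\frac{x_s}{128}.$$
By (1),
$$\bar{\mathcal R}\ge\frac1{128}\sum_sx_s\Delta_s\,\mathbb EW_s.\tag{13}$$

**Part (a): The number of mistakes.** If $\bar{\mathcal R}\ge T/32$, we are done. Otherwise the learner has at most $T/16$ failures in expectation, and so
$$\sum_{t\le t_0}\mathbb P(R_{t-1}=1)\ge t_0-T/16\ge T/8.\tag{14}$$
By (13), it suffices to show that $\Delta_s\mathbb EW_s\gtrsim\psi(m_s)$ for each $s$.

Suppose $m_s\le8K$, and let $z$ be the probability of visiting $s$ by round $t_0$. By (14),
$$z=\lambda_s\sum_{t\le t_0}\mathbb P\big(R_{t-1}=1,\ s\notin\{s_1,\dots,s_{t-1}\}\big)\ge\lambda_s(T/8-t_0z).$$
Hence $z\ge m_s/(8+2m_s)$. This probability is the same under $\mathbb P_0$. Under $\mathbb P_0$ the pose is never left, so such a visit forces $n\ge T/4\ge K/(4p_s)$. By (4), $d\le65p_s$. Lemma A.1(i) gives
$$\Delta_s\mathbb EW_s\gtrsim Kz\gtrsim K\min\{1,m_s\}\gtrsim\psi(m_s).$$

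Now suppose $m_s>8K\ge16$. By (14), there are at least $m_s/8$ entries into $s$ by round $t_1$ in expectation. All but possibly the last lead to a success in $s$ by that round. Thus $p_s\mathbb En\ge m_s/8-1\ge m_s/16$.

After any history, the expected number of later successes in $s$ is at most $1+m_s\le2m_s$. Every grasp in $s$ succeeds with probability at least $p_s/2$, so we may take $\nu=4m_s/p_s$. By (4), $d\le65p_sK/m_s$, and hence $d\nu\le260K$. Lemma A.1(ii) gives
$$\Delta_s\mathbb EW_s\gtrsim\Delta_sm_s/p_s=\psi(m_s).$$
This proves (a).

**Part (b): Construction.** For $N=1$, the claim follows from (a), because $B=1$ and $\Psi=\sqrt{KT}$. Let $N\ge2$ and $J=\lfloor N/2\rfloor$. Put $\mathcal H=\{2,\dots,J+1\}$, $\mathcal D=\{J+2,\dots,N\}$, and
$$\eta=\max\big\{\epsilon,\lambda_1,\min\{1/2,NK/T\}\big\},\qquad\Delta=\min\big\{\eta,\sqrt{\eta NK/T}\big\}.$$
Then $4/T\le\eta\le1/2$. Define an instance in $\mathfrak M(\lambda,\epsilon)$ as follows.

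- In pose 1, all grasps succeed with probability $\eta$. A failure leaves the pose unchanged.
- In each pose of $\mathcal H$, an independent, uniformly random grasp succeeds with probability $1-\eta$, and the others with probability $1-\eta-\Delta$. A failure leads to pose 1.
- In each pose of $\mathcal D$, all grasps succeed with probability $1/2$. A failure leads to a uniformly random pose of $\mathcal H$.

**Part (b): The cost of a mistake.** Let $\mu_t=\mathbb P^{\pi^*}(s_t=1)$. Since $\lambda_1\le\eta\le1/2$,
$$\mu_{t+1}\le(1-\eta/2)\mu_t+\min\{2\eta,3/4\}(1-\mu_t).$$
The right side is affine in $\mu_t$, and is at most $4/5$ at both $\mu_t=0$ and $\mu_t=4/5$. As $\mu_1\le1/2$, we have $\mu_t\le4/5$ for all $t$. Hence $g_t\ge1/10$.

For $h\ge T/2$ and $s\in\mathcal H$, it follows that
$$(\delta u^h)_s=u^h_1\ge\frac{1-(1-\eta)^{h+1}}{10\eta}\ge\frac1{20\eta}.$$
By (1),
$$\bar{\mathcal R}\ge\frac\Delta{20\eta}\sum_{s\in\mathcal H}\mathbb EW_s.\tag{15}$$

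**Part (b): The number of mistakes.** Start a new *cycle* at each round $t$ with $R_{t-1}=1$, extending the policy arbitrarily beyond round $T$. Under any policy, a cycle spends at most two rounds outside pose 1. It reaches pose 1 with conditional probability at most $\lambda_1+2\eta\le3\eta$. Its conditional expected length is therefore at most 5. The cycles begun by round $t_1-1$ cover the first $t_1-1$ rounds, so their expected number is at least $(t_1-1)/5$.

A cycle visits a given $s\in\mathcal H$ at most once, and only in its first two rounds. It does so with conditional probability $\beta_s=\lambda_s+\lambda(\mathcal D)/(2J)$. We have
$$\frac1{4N}\le\beta_s\le\frac4N .$$
The upper bound uses $\lambda_s\le1/(N-J)\le2/N$ and $J\ge N/3$. For the lower bound, if $N\ge3$ then $\mathcal D$ consists of at least $N/4$ of the likeliest poses, so $\lambda(\mathcal D)\ge1/4$. If $N=2$, then $\beta_2=\lambda_2\ge1/2$.

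Thus $\mathbb En\gtrsim T/N$, and we may take $\nu=1+4T/N$. By (4), $d\le2\Delta^2/\eta\le\min\{1,2NK/T\}$, so $d\nu\le9K$. Lemma A.1(ii) gives $\mathbb EW_s\gtrsim T/N$.

Finally, (15) and the bound $\eta\le\max\{1/B,NK/T\}$ yield
$$\bar{\mathcal R}\gtrsim\frac{T\Delta}\eta=\min\Big\{T,\sqrt{\frac{NKT}\eta}\Big\}\ge\min\{T,\sqrt{NKBT}\}.\qquad∎$$

### A.7 Proof of Corollary 5.1

Let $Q=\min\{N/\epsilon,1/\lambda_1\}$. Every feasible $x$ in (3) satisfies $\sum_sx_s\le Q$. By Cauchy–Schwarz, it also satisfies $\sum_sx_s\sqrt{\lambda_s}\le\sqrt Q$. Since $\psi(m)\le K+\sqrt{Km}$, we obtain $\Psi\le KQ+\sqrt{KQT}$. Considering separately the cases $KQ\le T$ and $KQ>T$ gives $\min\{T,\Psi\}\le2\sqrt{KQT}$. ∎

### A.8 Proof of Theorem 5.2

By (2), $|\mathcal R_T-\sum_sw_sr_s|\le B<\infty$. The bound $r_s\le\rho_s(T)$ from Section A.3 and the second assertion of Lemma 5.1 give the required upper limit for BORGES-KL. In particular, BORGES-KL is consistent.

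Now fix any consistent policy. Let $Y$ be the number of suboptimal grasps that it uses in $T$ rounds on the true instance. Since $w_s\ge g>0$, consistency implies $\mathbb EY=O(T^\gamma)$ for every $\gamma>0$, on every instance with $\min_sp_s>0$.

Fix $(s,a)$ with $\phi_{s,a}<p_s<1$. Form $\mathcal M'$ by raising $\phi_{s,a}$ to some $p'\in(p_s,1)$. Let $n_{s,a}$ count the uses of this grasp. Put $b=\lambda_s\min_{s'}p_{s'}$ and $\mathcal E=\{n_{s,a}\ge bT/2\}$. In $\mathcal M$, Markov's inequality gives $\mathbb P(\mathcal E)=O(T^{\gamma-1})$.

In $\mathcal M'$, each optimal grasp is followed by a visit to $s$ with conditional probability at least $b$. By the Azuma–Hoeffding inequality,
$$n_s\ge b(T-1-Y)-bT/4$$
except with probability exponentially small in $T$. Since $a$ is now the unique best grasp in $s$, we also have $n_{s,a}\ge n_s-Y$. Outside the exceptional event, $\mathcal E^c$ therefore forces $2Y+1\ge bT/4$. Hence $\mathbb P'(\mathcal E^c)=O(T^{\gamma-1})$.

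The chain rule gives $\mathrm{KL}(\mathbb P,\mathbb P')=\mathbb E[n_{s,a}]\,\mathrm{kl}(\phi_{s,a},p')$. The last inequality in (4) then yields
$$\liminf_{T\to\infty}\frac{\mathbb En_{s,a}}{\log T}\ge\frac{1-\gamma}{\mathrm{kl}(\phi_{s,a},p')}.$$
Let $\gamma\downarrow0$ and $p'\downarrow p_s$, multiply by $w_s\Delta_{s,a}$, and sum over $(s,a)$. This proves the lower bound for every consistent policy, including BORGES-KL. ∎
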